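\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gtwo}{\mathrm{g}_{2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Duplicate-Calibrated E-Processes for Location Inference:\\
Optimal Width and a Sixth-Order Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

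\begin{document}
\maketitle

\begin{abstract}
A reference record taken at a constant location can narrow a confidence
sequence for the mean of a skewed stream. We ask what remains of this gain when
the reference consists of duplicates, or of blocks of $b$ readings, each at its
own unknown location. Given a bound on one moment of order above two, we
construct an e-process with finite-sample coverage. At small error levels its
width attains, to first order, a lower bound that holds for all confidence
sets. As the reference grows, the width constant for triplicates tends to the
inverse Fisher information whenever the characteristic function vanishes on no
interval. Differences of duplicates do not even reveal the sign of the
skewness. Nevertheless, they reach the same limit for one-sided errors whose
Laplace transform has no zeros in the closed right half-plane and whose
distribution function vanishes at its endpoint to order at most six. The order
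is sharp: for gamma errors, duplicates reach the Fisher limit if and only if
the shape is at most six. For symmetric errors and a stream of length $n$, they
give no first-order gain until their number is of order $n^2/\log(1/\alpha)$.
\end{abstract}

\section{Introduction}

Confidence sequences allow an analyst to monitor a mean and stop at any time
\citep{howard2021,ramdas2023}. Without side information, their best
first-order width is proportional to the standard deviation $\sigma$.
\citet{zab2026a} showed that known moments through order four reduce the
constant $\sigma^2$ to $\sigma^2\gtwo$, where
$\gtwo=1-\gamma_3^2/(2+\gamma_4)$ and $\gamma_3,\gamma_4$ are the skewness and
excess kurtosis. He also calibrated these moments on $N$ reference readings
taken at a common, possibly unknown, location. That step requires an
eighth-moment bound, and its loss of width at time $n$ is of relative order
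$(n/N)^{1/2}$.

In the detector data of the same paper, the location drifted within minutes.
This suggests asking how long a reference must stay at one location to be
useful. The extreme case is a reference of duplicates, that is, two readings of
each of many unrelated specimens. Laboratories collect such data routinely. The
difference of two readings is symmetric for every error law, so it may seem
unable to support any gain from skewness. We show that it can support the whole
gain available from knowing the law.

For blocks of $b$ readings, $N/n\to\tau$ and a small error level $\alpha$, the
optimal half-width is
\[
 \{2V_b(\tau)\log(1/\alpha)/n\}^{1/2}
\]
to first order, with $V_b(\tau)$ defined in \eqref{eq:V}. One confidence
sequence attains it for all error laws in the model and all $\tau$
(Theorems~\ref{thm:valid}--\ref{thm:lower}). The benchmark for
$V_b(\infty)=\lim_{\tau\to\infty}V_b(\tau)$ is the Cram\'er--Rao constant $1/I$
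of a known error law. Triplicates reach it under a mild condition. Our main
result, Theorem~\ref{thm:onesided}, shows that duplicates also reach it for a
large class of one-sided laws. For gamma errors with shape $a$,
\[
 V_3(\infty)=1/I\ \text{ for every }a,
 \qquad
 V_2(\infty)=1/I\iff a\leq6 .
\]
The threshold comes from the third derivative of the density $f$. Duplicates
cannot detect a perturbation of $f$ along $f'''$ to first order, and this
perturbation has finite information exactly when $a>6$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:process}
constructs the e-process, and Section~\ref{sec:geometry} determines the optimal
width. Section~\ref{sec:duplicates} treats duplicates, and
Section~\ref{sec:results} computes the constants for specific laws. The
remaining sections discuss scope and open cases.

\section{Relation to existing calibration and efficiency results}
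\label{sec:related}

Three lines of work are relevant. The first concerns finite-sample inference
for a mean. The quadratic envelope goes back to \citet{catoni2012} and entered
confidence sequences through \citet{wang2023}. We use the normalized factor of
\citet[Theorem~1]{zab2026a}, together with the standard device of minimizing a
test martingale over nuisance parameters \citep{ramdas2023}. Without a
reference, and under a moment bound of order above two, \citet{rmt2026} attain
the constant $\sigma^2$ both at fixed times and in the iterated-logarithm
regime. \citet{deep2025} obtain lower bounds on widths as $\alpha\to0$ by change
of measure, as we do. The coefficient $\gtwo$ comes from the polynomial
estimators of \citet{kunchenko2002}, whose gain disappears when the moments are
estimated from the stream itself \citep{zab2026b}.

The second is semiparametric efficiency. Our block locations are incidental
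parameters in the sense of \citet{neyman1948}. That a two-sample shift can be
estimated as if the error law were known goes back to \citet{stein1956}. The
form of \eqref{eq:V} is the usual inverse information operator
\citep{bickel1993}, which also arises when direct and indirect observations are
pooled \citep{vaart1994}. Its ingredient $A_b$ is a conditional expectation
given the residuals of a block. Applied to the sample mean, that expectation
underlies the characterization of normality by \citet{klr1965} and the
asymptotics of the Pitman estimator \citep{port1974}.

The third is identification. Differences of duplicates determine the modulus of
the characteristic function, a fact used in deconvolution
\citep{delaigle2008}. Recovering the law from the modulus is phase retrieval
\citep{rosenblatt1984}. The role of one-sided support and of zeros in a
half-plane is classical there \citep{toll1956}, and triple correlations
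determine a law up to translation under mild conditions \citep{jaming2003}. Our
proofs linearize these ideas. Efficiency is a different question from
identification, because it depends on which undetectable directions have
square-integrable scores. To our knowledge, the optimal width under block
calibration and the resulting threshold for duplicates have not been determined
before.

\section{Block-calibrated e-processes}\label{sec:process}

Fix $p>2$ and $K<\infty$. Let $\cP$ be the set of laws $Q$ on $\R$ with mean
zero and $\int|x|^p\,dQ\leq K$, and let $\varphi_Q$ be the characteristic
function of $Q$. Fix $b\geq2$. The stream and the reference are
\[
 X_t=m_0+\varepsilon_t\quad(t\geq1),
 \qquad
 Y_{kj}=\mu_k+\varepsilon_{kj}\quad(k\leq B,\ j\leq b).
\]
All errors are independent with a common unknown law $P\in\cP$. The block
locations $\mu=(\mu_1,\ldots,\mu_B)$ are arbitrary. Write $N=bB$ and
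$Y_k=(Y_{k1},\ldots,Y_{kb})$.

Call a function on $\R^b$ \emph{invariant} if it is unchanged when the same
number is added to all its arguments. Let $\Psi$ be the countable set of real
parts of finite sums $\sum_\omega c_\omega e^{i\omega^\top y}$, where
$c_\omega\in\Q+i\Q$ and each $\omega\in\Q^b$ has coordinates summing to zero.
These functions are bounded and invariant. For a function $\psi$ on $\R^b$, put
$\theta_{\psi,Q}=\int\psi\,dQ^b$ and
\[
 \zeta_{\psi,Q}(x)=\sum_{j=1}^b\Bigl\{
 \int\psi(y_1,\ldots,y_{j-1},x,y_{j+1},\ldots,y_b)\prod_{l\neq j}Q(dy_l)
 -\theta_{\psi,Q}\Bigr\}.
\]

A \emph{component} assigns to each $Q$ a stream score $h$ and a block score
$r$, both centered under $Q$. We use two countable families:
\begin{align}
 h(x)&=u\{x-\zeta_{\psi,Q}(x)\}, & r&=v(\psi-\theta_{\psi,Q}),
   &&\psi\in\Psi,\ u,v\in\Q;\label{eq:main}\\
 h(x)&=\re\bigl[z\{e^{i\omega x}-\varphi_Q(\omega)\}\bigr], & r&=0,
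   &&\omega\in\Q,\ z\in\{\pm1,\pm i\}.\label{eq:local}
\end{align}
Give the components fixed weights $\pi_\nu>0$ with sum one. Let
$q(y)=1+y+y^2/2$, $\ell=\log(1/\alpha)$ and $s=(\ell/N)^{1/2}$. For the
component $\nu=(h,r)$, define
\[
 M_n^\nu(m,Q)=
 \prod_{k\leq B}\frac{q\{s\,r(Y_k)\}}{1+s^2\E_Qr^2/2}\;
 \prod_{t\leq n}\frac{q\{s\,h(X_t-m)\}}{1+s^2\E_Qh^2/2}.
\]
The confidence sequence is
\begin{equation}\label{eq:cs}
 C_n=\Bigl\{m:\ \inf_{Q\in\cP}\sum_\nu\pi_\nu M_n^\nu(m,Q)<1/\alpha\Bigr\}.
\end{equation}

\begin{theorem}[Finite-sample coverage]\label{thm:valid}
For all $m_0$, $\mu$, $B\geq1$ and $P\in\cP$,
\[
 \Pp(m_0\in C_n\text{ for every }n)\geq1-\alpha.
\]
\end{theorem}

\begin{proof}
By invariance, $r(Y_k)$ does not depend on $\mu_k$. At $(m,Q)=(m_0,P)$, the
factors of each component are therefore independent and positive, with mean
one. The mixture is a nonnegative martingale with mean one, and it dominates
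the infimum in \eqref{eq:cs}. Apply Ville's inequality.
\end{proof}

No part of $\alpha$ is spent on a separate calibration region. In
\eqref{eq:main}, the unknown $\theta_{\psi,Q}$ enters the stream and the
reference with opposite signs, and it cancels to first order when $un=vB$. The
components \eqref{eq:local} control the second-order remainder.

\section{Width geometry}\label{sec:geometry}

Fix $P\in\cP$ with variance $\sigma^2>0$ and write $\varphi=\varphi_P$. Let
$L^2_0$ be the space of real centered functions in $L^2(P)$, and let
$\iota(x)=x$. With
$R=(\varepsilon_2-\varepsilon_1,\ldots,\varepsilon_b-\varepsilon_1)$, define
for $g\in L^2_0$
\[
 A_bg=\E\Bigl\{\sum_{j\leq b}g(\varepsilon_j)\Bigm|R\Bigr\},
 \qquad S_b=A_b^*A_b/b .
\]
Then $0\preceq S_b\preceq\mathrm{Id}$, and $A_b^*\psi=\zeta_{\psi,P}$ for every
square-integrable invariant $\psi$. The width constant is
\begin{equation}\label{eq:V}
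 V_b(\tau)=\langle\iota,(\mathrm{Id}+\tau S_b)^{-1}\iota\rangle
 \in[\sigma^2/(1+\tau),\,\sigma^2].
\end{equation}

\begin{lemma}[Dual forms of the width constant]\label{lem:dual}
Put
\[
 J(g)=\|g\|^2+\frac{\tau}{b}\|A_bg\|^2,
 \qquad
 U(\psi)=\|\iota-\zeta_{\psi,P}\|^2+\frac{b}{\tau}\Var\psi .
\]
Then
$V_b(\tau)=\max_{g\neq0}\langle\iota,g\rangle^2/J(g)=\min_\psi U(\psi)$, where
$\psi$ ranges over the square-integrable invariant functions. The maximum is
approached by bounded $g$, and the minimum by $\psi\in\Psi$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
 |\langle\iota,g\rangle|
 =|\langle\iota-A_b^*\psi,g\rangle+\Cov(\psi,A_bg)|
 \leq\{U(\psi)J(g)\}^{1/2}.
\]
For $g=(\mathrm{Id}+\tau S_b)^{-1}\iota$ and $\psi=(\tau/b)A_bg$ we have
$\iota-A_b^*\psi=g$. Hence $\langle\iota,g\rangle$, $J(g)$ and $U(\psi)$ all
equal $V_b(\tau)$. Both $J$ and $U$ are continuous, and bounded functions are
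dense in $L_0^2$. Finally, a function of $R$ orthogonal to $\Psi$ defines a
finite signed measure whose Fourier transform vanishes on $\Q^{b-1}$. That
function is zero, so $\Psi$ is dense.
\end{proof}

\subsection{Optimal width}

Let $N$ and $\alpha$ depend on $n$ in such a way that
\begin{equation}\label{eq:regime}
 N/n\to\tau\in(0,\infty),\qquad \ell\to\infty,\qquad \ell/n\to0 ,
\end{equation}
and put $w_n=\{2V_b(\tau)\ell/n\}^{1/2}$. The level $\alpha$ may tend to zero
arbitrarily slowly.

\begin{theorem}[Attained width]\label{thm:upper}
Under \eqref{eq:regime}, for every $\eta>0$ and all block locations,
\[
 \Pp\bigl\{|m-m_0|\leq(1+\eta)w_n\text{ for all }m\in C_n\bigr\}\to1 .
\]
\end{theorem}

\begin{proof}
By equivariance, take $m_0=0$. Note that $s\to0$ and $n^{-1/2}=o(s)$. Say that
$(m,Q)$ \emph{survives} if the mixture in \eqref{eq:cs} is below $1/\alpha$.
For each fixed component, all survivors satisfy
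\begin{equation}\label{eq:survive}
 \log M_n^\nu(m,Q)\leq\ell+\log(1/\pi_\nu)=ns^2\{\tau+o(1)\}.
\end{equation}
We use $\log(1+y)\leq y$ for the denominators. For the numerators we use
\begin{equation}\label{eq:logq}
 \log q(y)\geq y-y^2\min(1,|y|).
\end{equation}
To check this, note that $q(y)\geq e^y$ for $y\leq0$. For $y\geq0$, the
derivative of $\log q(y)-y$ is $-y^2/\{2q(y)\}\geq-\min(1,y^2/2)$.

\emph{Step 1: the location.}
The function $\tilde q(y)=q\{\max(y,-1)\}$ is nondecreasing, lies below $q$,
and satisfies $\log\tilde q(y)\geq y-y^2$. Take \eqref{eq:main} with $\psi=0$
and $u=1$. Simultaneously for all $Q$ and all $m\leq-cs$,
\[
 \log M_n^\nu
 \geq s\sum_t(X_t+cs)-s^2\sum_t(X_t+cs)^2-ns^2K^{2/p}/2
 \geq ns^2\{c-2K^{2/p}-o_P(1)\}.
\]
For $c=\tau+2K^{2/p}+1$ this contradicts \eqref{eq:survive}. The choice $u=-1$
handles $m\geq cs$. With probability tending to one, all survivors therefore
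have $|m|\leq cs$. We work on this event, and all error terms below are uniform
over survivors.

\emph{Step 2: the error law.}
Let $\hat\varphi_m(\omega)=n^{-1}\sum_te^{i\omega(X_t-m)}$. The scores
\eqref{eq:local} have $|h|\leq2$ and $\E_Qh^2\leq1$, so
$\log M_n^\nu\geq s\sum_th(X_t-m)-5ns^2$. For each rational $\omega$ and all
large $n$, survivors thus satisfy
\begin{equation}\label{eq:cf}
 |\hat\varphi_m(\omega)-\varphi_Q(\omega)|\leq2(\tau+6)s .
\end{equation}
Step~1 and the law of large numbers give
$\varphi_Q(\omega)=\varphi(\omega)+o_P(1)$. The set $\cP$ is weakly compact, so
the continuous injection $Q\mapsto(\varphi_Q(\omega))_{\omega\in\Q}$ is a
homeomorphism onto its image. Hence every weak neighborhood of $P$ contains all
surviving $Q$ with probability tending to one. Since $x^2$ is uniformly
integrable over $\cP$, the quantities $\E_Qh^2$ and $\E_Qr^2$ of any fixed
component are weakly continuous in $Q$. They therefore differ by $o_P(1)$ from
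their values at $P$.

\emph{Step 3: cancellation.}
Fix $\psi\in\Psi$. Let $\hat\theta$ be $\theta_{\psi,\cdot}$ evaluated at the
empirical law of $X_1-m,\ldots,X_n-m$. By invariance, it does not depend on
$m$. For one exponential $e^{i\omega^\top y}$ in $\psi$, the contributions to
$\hat\theta-\theta_{\psi,Q}$ and to $n^{-1}\sum_t\zeta_{\psi,Q}(X_t-m)$ are
\[
 \prod_j\hat\varphi_m(\omega_j)-\prod_j\varphi_Q(\omega_j)
 \qquad\text{and}\qquad
 \sum_j\{\hat\varphi_m(\omega_j)-\varphi_Q(\omega_j)\}
   \prod_{l\neq j}\varphi_Q(\omega_l).
\]
The second expression is the linear part of the first. By \eqref{eq:cf}, there
is a constant $c_\psi$ such that
\[
 |\hat\theta-\theta_{\psi,Q}|\leq c_\psi s,
 \qquad
 \Bigl|\frac1n\sum_t\zeta_{\psi,Q}(X_t-m)-(\hat\theta-\theta_{\psi,Q})\Bigr|
 \leq c_\psi s^2 .
\]
Both $\hat\theta$ and $B^{-1}\sum_k\psi(Y_k)$ equal
$\theta_{\psi,P}+O_P(n^{-1/2})$, and $n^{-1}\sum_tX_t=O_P(n^{-1/2})$. For the
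component \eqref{eq:main}, it follows that
\[
 \frac{1}{ns}\Bigl\{\sum_th(X_t-m)+\sum_kr(Y_k)\Bigr\}
 =-\frac{um}{s}
 +\Bigl(\frac{v\tau}{b}-u\Bigr)\frac{\hat\theta-\theta_{\psi,Q}}{s}+o_P(1).
\]
The score $r$ is bounded, and $|h(X_t-m)|\leq c'(1+|X_t|)$ for a constant $c'$.
By dominated convergence, the remainders from \eqref{eq:logq} sum to
$o_P(ns^2)$. Now \eqref{eq:survive} and Step~2 yield
\[
 -\frac{um}{s}\leq\tau
 +\frac{u^2}{2}\|\iota-\zeta_{\psi,P}\|^2+\frac{\tau v^2}{2b}\Var\psi
 +c_\psi\Bigl|\frac{v\tau}{b}-u\Bigr|+o_P(1).
\]
Take rational $u$ near each of $\pm\{2\tau/U(\psi)\}^{1/2}$, and rational $v$
near $bu/\tau$. The resulting bound on $|m|/s$ is arbitrarily close to
$\{2\tau U(\psi)\}^{1/2}$. Since $\tau s^2\sim\ell/n$, Lemma~\ref{lem:dual}
completes the proof.
\end{proof}

The sequence \eqref{eq:cs} is not tuned to $P$ or to a horizon. The next result
shows that tuning to both, and giving up uniformity in time, would not improve
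its first-order width.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:regime} and $\int|x|^p\,dP<K$. Let $D_n$ be computed from the
reference and $X_1,\ldots,X_n$, and suppose that it has coverage at least
$1-\alpha$ for every stream location, every $\mu$ and every error law in $\cP$.
For each $\eta\in(0,1)$ there are block locations $\mu^{(n)}$ under which
\[
 \Pp\bigl\{D_n\text{ contains both points }m_0\pm(1-\eta)w_n\bigr\}\to1 .
\]
If $D_n$ uses the reference only through within-block differences, this holds
for all block locations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, there is a bounded $g\in L_0^2$ with
$\langle\iota,g\rangle=1$ and $\gamma:=(1-\eta)^2V_b(\tau)J(g)<1$. Let
$\delta=\pm(1-\eta)w_n$. For large $n$, $(1+\delta g)P$ is a law with mean
$\delta$, and its centered version lies in $\cP$. Let $\Pp_\delta$ denote the
model with this error law and stream location $m_0+\delta$.

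First retain only the stream and the within-block differences. The likelihood
ratio of $\Pp_\delta$ to $\Pp_0$ is $1+\delta g(X_t-m_0)$ for a stream
observation. For a block it is
\[
 \E\Bigl[\prod_j\{1+\delta g(\varepsilon_j)\}\Bigm|R\Bigr]
 =1+\delta A_bg+O(\delta^2),
\]
with a uniform remainder. Each ratio has mean one. Under $\Pp_0$, the total
log-likelihood ratio $\Lambda$ therefore has variance $O(\ell)$ and mean
$-n\delta^2J(g)/2+o(\ell)=-\gamma\ell+o(\ell)$. For $\gamma<\gamma'<1$,
\[
 \Pp_0(m_0+\delta\notin D_n)
 \leq\Pp_0(\Lambda<-\gamma'\ell)
 +e^{\gamma'\ell}\,\Pp_\delta(m_0+\delta\notin D_n).
\]
This tends to zero as long as the last probability is at most $2\alpha$, which
proves the final assertion.

For general $D_n$, draw the $\mu_k$ independently and uniformly from $[-T,T]$.
Consider the modified experiment in which the differences are kept and each
$Y_{k1}$ is replaced by an independent uniform variable on $[-T,T]$. For every
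error law in $\cP$, conditioning on the errors shows that the two experiments
differ by at most $BK^{1/p}/(2T)$ in total variation. Choose $T$ to make this
at most $\alpha$. In the modified experiment the log-likelihood ratio is
$\Lambda$ and the noncoverage is at most $2\alpha$, so the preceding argument
applies. The conclusion thus holds on average over $\mu$, and hence for some
$\mu$.
\end{proof}

\subsection{Large references and long blocks}

Let $\cN_b=\ker A_b$, and let $\Pi$ denote orthogonal projection. The spectral
theorem gives
\[
 V_b(\infty)=\lim_{\tau\to\infty}V_b(\tau)=\|\Pi_{\cN_b}\iota\|^2 .
\]
Write $\hat g(\omega)=\int e^{i\omega x}g\,dP$. Testing $A_bg$ against
exponentials shows that $g\in\cN_b$ if and only if
\begin{equation}\label{eq:null}
 \sum_{j\leq b}\hat g(\omega_j)\prod_{l\neq j}\varphi(\omega_l)=0
 \qquad\text{whenever }\omega_1+\cdots+\omega_b=0 .
\end{equation}

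Let $I=\int f'^2/f$ if $P$ has an absolutely continuous density $f$, and let
$I=\infty$ otherwise. Let $\cL$ consist of the $g\in L^2_0$ such that $gP=-cP'$
as distributions for some real $c$, or equivalently
$\hat g(\omega)=ic\omega\varphi(\omega)$. If $c\neq0$, then $P'$ is a finite
measure, so $P$ has a density $f$, and $f'=-gf/c$ is integrable. Thus $\cL$ is
spanned by $f'/f$ when $I<\infty$, and $\cL=\{0\}$ otherwise. In both cases
\[
 \cL\subset\cN_b,\qquad \|\Pi_\cL\iota\|^2=1/I\leq V_b(\infty).
\]

\begin{proposition}[Triplicates reach the Fisher limit]\label{prop:triple}
If $b\geq3$ and $\varphi$ vanishes on no interval, then $\cN_b=\cL$ and
$V_b(\infty)=1/I$.
\end{proposition}

\begin{proof}
Let $g\in\cN_b$ and put $\chi=\hat g/\varphi$ on the dense open set
$\Omega=\{\varphi\neq0\}$. Since $\chi(0)=0$, \eqref{eq:null} shows that $\chi$
is odd and that $\chi(\omega+\omega')=\chi(\omega)+\chi(\omega')$ whenever the
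three arguments lie in $\Omega$. By continuity, $\chi(\omega)=ic\omega$ on some
interval $(-\delta,\delta)$. The constant $c$ is real because
$\chi(-\omega)=\overline{\chi(\omega)}$. Now $\chi(\omega)-ic\omega$ takes
equal values at any two points of $\Omega$ less than $\delta$ apart. As
$\Omega$ is dense, this function vanishes on $\Omega$, and
$\hat g=ic\omega\varphi$ everywhere.
\end{proof}

\begin{proposition}[Long blocks]\label{prop:long}
For every $\tau\in(0,\infty)$,
\[
 \inf_bV_b(\tau)=\lim_{b\to\infty}V_b(\tau)=\frac{\sigma^2+\tau/I}{1+\tau}.
\]
\end{proposition}

\begin{proof}
The operator $S_b$ vanishes on $\cL$ and is at most the identity on
$\cL^\perp$. Hence $V_b(\tau)\geq1/I+(\sigma^2-1/I)/(1+\tau)$, which is the
stated value.

For smooth compactly supported $\xi$, put
$\tilde\xi=\xi-\E\xi(\varepsilon)-\iota\,\E\xi'(\varepsilon)$ and
$\psi_b(y)=b^{-1}\sum_j\xi(y_j-\bar y)$. The mean value theorem gives
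\[
 \psi_b(\varepsilon_1,\ldots,\varepsilon_b)
 =\E\xi(\varepsilon)+\frac1b\sum_j\tilde\xi(\varepsilon_j)
 +\bar\varepsilon Z_b ,
\]
where the $Z_b$ are uniformly bounded and tend to zero in probability. Since
$b\bar\varepsilon^2$ is uniformly integrable, the remainder
$\rho_b=\bar\varepsilon Z_b$ satisfies $b\E\rho_b^2\to0$. The Cauchy--Schwarz
inequality gives $\|\zeta_{\rho_b,P}\|^2\leq b\E\rho_b^2$. Therefore
\[
 \limsup_bV_b(\tau)\leq\lim_bU(\psi_b)
 =\|\iota-\tilde\xi\|^2+\|\tilde\xi\|^2/\tau .
\]
Any $g$ orthogonal to all $\tilde\xi$ satisfies
$gP=-\langle g,\iota\rangle P'$. The closure of the functions $\tilde\xi$ thus
contains $\cL^\perp$. Let $\tilde\xi$ tend to
$\tau(\iota-\Pi_\cL\iota)/(1+\tau)$.
\end{proof}

A record at one unknown location can be cut into blocks of any size. The proof
of Theorem~\ref{thm:upper} uses finitely many components at a time, so a fixed
mixture over $b$ attains the constant of Proposition~\ref{prop:long} for such a
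record.

\section{Duplicate-calibrated location inference}\label{sec:duplicates}

For $b=2$, condition \eqref{eq:null} becomes
\begin{equation}\label{eq:null2}
 \hat g(\omega)\varphi(-\omega)+\hat g(-\omega)\varphi(\omega)=0,
 \qquad\omega\in\R .
\end{equation}
It says that the perturbation $g$ leaves $|\varphi|^2$ unchanged to first
order.

\subsection{Skewness and symmetry}

\begin{proposition}[Asymmetry gives a gain]\label{prop:skew}
If $\E\varepsilon^4<\infty$, then
\begin{equation}\label{eq:quadratic}
 V_2(\tau)\leq\sigma^2
 \Bigl\{1-\frac{\gamma_3^2}{2+\gamma_4+(4+\gamma_4)/\tau}\Bigr\}.
\end{equation}
If $\varphi$ is real-analytic or has no real zeros, then $V_2(\tau)=\sigma^2$
if and only if $P$ is symmetric.
\end{proposition}

\begin{proof}
For $\psi(y)=c(y_1-y_2)^2/2$ we have $\zeta_{\psi,P}(x)=c(x^2-\sigma^2)$ and
$2\Var\psi=c^2\sigma^4(4+\gamma_4)$. Minimizing $U(\psi)$ over $c$ gives
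\eqref{eq:quadratic}.

By \eqref{eq:V}, $V_2(\tau)=\sigma^2$ exactly when $\iota\in\cN_2$. Since
$\hat\iota=-i\varphi'$, \eqref{eq:null2} holds for $g=\iota$ when $\varphi$ is
even. Conversely, it implies that $\varphi(\omega)/\varphi(-\omega)$ has zero
derivative wherever it is defined. Then $\varphi$ is even on the zero-free
interval around the origin, and under either hypothesis it is even everywhere.
\end{proof}

Duplicates therefore recover the constant $\sigma^2\gtwo$ up to $O(n/N)$. For
symmetric errors, they remain uninformative far beyond the regime
\eqref{eq:regime}.

\begin{proposition}[Symmetric errors]\label{prop:symmetric}
Let $b=2$, let $P$ be symmetric, and suppose that $\ell\to\infty$ and
$\ell/n\to0$.
\begin{enumerate}
\item[(a)] If $N\ell/n^2\to0$ and $\int|x|^p\,dP<K$, the conclusion of
Theorem~\ref{thm:lower} holds with $\sigma^2$ in place of $V_2(\tau)$.
\item[(b)] Suppose that $N\ell/n^2\to\infty$ and that $\varphi$ has a simple
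real zero $\omega_0$. Put
\[
 V'=\sigma^2-\varphi'(\omega_0)^2/\E\sin^2(\omega_0\varepsilon)<\sigma^2 .
\]
Then some confidence sets, valid over the whole model, satisfy the conclusion
of Theorem~\ref{thm:upper} with any constant above $V'$ in place of
$V_2(\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In the proof of Theorem~\ref{thm:lower}, take $g$ bounded, odd and close to
$\iota/\sigma^2$. Then $A_2g=0$ by \eqref{eq:null2}, so the likelihood ratio of
a block is $1+O(\delta^2)$. The blocks contribute $O(N\delta^4)=o(\ell)$ to the
mean and variance of $\Lambda$. The rest of the proof is unchanged.

(b) We modify \eqref{eq:cs}, tuning it to $P$ and $n$. Use $s=(\ell/n)^{1/2}$
and the threshold $2/\alpha$. Take the infimum only over those $Q$ with
\[
 |\varphi_Q(\omega_0)|^2\leq
 \frac1B\sum_k\cos\{\omega_0(Y_{k1}-Y_{k2})\}+\{2\log(2/\alpha)/B\}^{1/2}.
\]
Add, for $u\in\Q$, the components with $r=0$ and
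\[
 h(x)=u\bigl[x-c\{\sin(\omega_0x)-\im\varphi_Q(\omega_0)\}\bigr],
 \qquad c=-\varphi'(\omega_0)/\E\sin^2(\omega_0\varepsilon).
\]
The inequalities of Hoeffding and Ville give coverage $1-\alpha$ under every
law in $\cP$.

Under $P$, Steps~1 and~2 in the proof of Theorem~\ref{thm:upper} hold with
$\tau=1$. Survivors have $|\varphi_Q(\omega_0)|=O_P\{(\ell/N)^{1/4}\}=o_P(s)$.
Also $|\hat\varphi_m(\omega_0)|$ does not depend on $m$ and is
$O_P(n^{-1/2})$. The new scores thus have sample mean $-um+o_P(s)$, and their
second moment at $Q=P$ is $u^2V'$. As in Step~3, we obtain
$-um/s\leq1+u^2V'/2+o_P(1)$. Optimize over $u$ of each sign.
\end{proof}

Part~(b) applies to uniform errors, so the order $n^2/\ell$ in part~(a) cannot
be raised in general.

\subsection{One-sided errors}

Let $\varepsilon=W-\E W$ with $W\geq0$. Errors bounded above are covered by
reflection. We regard scores as functions of $W$. Let $F$ be the law of $W$,
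and let $L(z)=\E e^{-zW}$. We use two conditions.
\begin{enumerate}
\item[(E$_a$)] For some $c>0$, $\Pp(W\leq x)\geq cx^a$ for all small $x>0$.
Here $a\geq0$.
\item[(Z)] If $L(z_0)=0$ and $\re z_0\geq0$, then $\E e^{\rho W}<\infty$ for
some $\rho>2\re z_0$, and $L(-z_0)\neq0$.
\end{enumerate}
Condition~(Z) holds vacuously, whatever the right tail, when $L$ has no zeros
in the closed right half-plane.

The proof uses two classical facts. The first is Krein's theorem
\citep[Theorems~6.17 and~6.18]{rosenblum1994}. Suppose that a nonzero entire
function $\chi$ is a ratio of bounded holomorphic functions in each of the
half-planes $\re z>0$ and $\re z<0$. Then $\chi$ has exponential type, and its
type is the larger of the two numbers
$\limsup_{y\to+\infty}y^{-1}\log|\chi(\pm y)|$. The second is that an entire
function of exponential type zero that is bounded on a line is constant
\citep[Section~6.2]{boas1954}.

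\begin{theorem}[Sixth-order threshold]\label{thm:onesided}
Assume \textup{(E$_a$)} and \textup{(Z)}. A nonzero $g\in L^2_0$ belongs to
$\cN_2$ if and only if
\[
 gF=\chi(d/dx)F\quad\text{as distributions on }\R
\]
for a real odd polynomial $\chi$ of degree less than $a/2$. In particular, if
$a\leq6$, then
\[
 \cN_2=\cL\qquad\text{and}\qquad V_2(\infty)=1/I .
\]
\end{theorem}

\begin{proof}
Put $G(z)=\E\{g(W)e^{-zW}\}$. Both $G$ and $L$ are bounded and continuous on
$\re z\geq0$ and holomorphic in its interior. Condition \eqref{eq:null2} reads
\begin{equation}\label{eq:laplace}
 G(z)L(-z)+G(-z)L(z)=0,\qquad\re z=0 .
\end{equation}
The identity in the theorem is equivalent to $G=\chi L$. For odd $\chi$, it
implies \eqref{eq:laplace}. Conversely, assume \eqref{eq:laplace} and define
$\chi=G/L$.

\emph{Step 1: $\chi$ extends to an odd entire function.}
On the imaginary axis $L(-z)=\overline{L(z)}$, so (Z) excludes zeros of $L$
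there. Let $z_0$ be a zero with $\re z_0>0$, and take $\rho$ from (Z). By the
Cauchy--Schwarz inequality, $G$ and $L$ are holomorphic on $\re z>-\rho/2$.
Thus \eqref{eq:laplace} extends to the strip $|\re z|<\rho/2$, which contains
$z_0$. Near $z_0$ we get $\chi(z)=-G(-z)/L(-z)$, so the singularity is
removable. Hence $\chi$ is holomorphic on $\re z>0$ and continuous up to the
imaginary axis, where it is odd by \eqref{eq:laplace}. Set $\chi(z)=-\chi(-z)$
for $\re z<0$. By Morera's theorem, the result is entire.

\emph{Step 2: $\chi$ is a polynomial.}
For large $y>0$, (E$_a$) gives
\begin{equation}\label{eq:Llower}
 L(y)\geq e^{-1}\Pp(W\leq1/y)\geq e^{-1}cy^{-a}.
\end{equation}
Since $|G(y)|\leq\|g\|$ and $\chi$ is odd, $|\chi(\pm y)|=O(y^a)$. In each
half-plane, $\chi$ is a ratio of bounded holomorphic functions. Krein's theorem
shows that it has exponential type zero. Take an integer $k>a$, subtract from
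$\chi$ its Taylor polynomial of degree $k-1$, and divide by $z^k$. The result
is entire, has type zero and is bounded on $\R$, so it is constant. Thus $\chi$
is a polynomial. It is real because $G$ and $L$ are real on the positive axis.

\emph{Step 3: the degree.}
Since $g\neq0$ and $\chi$ is odd, its degree $d$ is at least one. As
$G=\chi L$ is bounded, $L(y)\to0$, and so $\Pp(W=0)=0$. For $\delta>0$, the
Cauchy--Schwarz inequality and $L(2y)\leq L(y)$ give
\[
 |\chi(y)|L(y)=|G(y)|
 \leq\|g\mathbf 1_{\{W\leq\delta\}}\|\,L(y)^{1/2}+e^{-\delta y}\|g\| .
\]
Divide by $L(y)^{1/2}$ and let $y\to\infty$. The last term vanishes by
\eqref{eq:Llower}. Letting $\delta\to0$ then shows that
$|\chi(y)|L(y)^{1/2}\to0$. By \eqref{eq:Llower} again, $y^{d-a/2}\to0$, so
$d<a/2$.

If $a\leq6$, the only possible odd degree is one, and $g\in\cL$.
\end{proof}

\begin{corollary}[Laws calibrated fully by duplicates]\label{cor:classes}
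The equality $V_2(\infty)=1/I$ holds in each of the following cases:
\begin{enumerate}
\item[(a)] $W$ is infinitely divisible and satisfies \textup{(E$_6$)};
\item[(b)] $W$ has a nonincreasing density on $(0,\infty)$ that decreases
strictly on some interval;
\item[(c)] $\Pp(W=0)>1/2$.
\end{enumerate}
In cases \textup{(b)} and \textup{(c)}, $V_2(\infty)=0$.
\end{corollary}

\begin{proof}
In each case $L$ has no zeros on $\re z\geq0$. In (a), this follows from the
L\'evy--Khintchine formula. In (b), write the density as $\lambda(x,\infty)$
for a measure $\lambda$ on $(0,\infty)$. Then
$zL(z)=\int(1-e^{-zx})\,\lambda(dx)$. For $z\neq0$ its real part is positive,
because the support of $\lambda$ contains an interval. In (c),
$|L(z)|\geq2\Pp(W=0)-1$. Cases (b) and (c) satisfy (E$_1$), so
Theorem~\ref{thm:onesided} gives $\cN_2=\{0\}$.
\end{proof}

\section{Results for specific error laws}\label{sec:results}

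The first two subsections show that the exponent six is sharp and that (Z)
cannot be dropped. The third computes the whole width curve for one law.

\subsection{Gamma and lognormal errors}

\begin{proposition}[Gamma errors]\label{prop:gamma}
Let $W$ have the gamma law with shape $a$ and unit scale, so that
$1/I=(a-2)_+$. Then $V_3(\infty)=1/I$ for every $a$, whereas $V_2(\infty)=1/I$
if and only if $a\leq6$. For $6<a\leq10$,
\[
 V_2(\infty)=\frac{(a-3)(a-4)(a^2+13a+6)}{(a-1)(a^2+9a-54)} .
\]
\end{proposition}

\begin{proof}
Here $L(z)=(1+z)^{-a}$ and (E$_a$) holds. Proposition~\ref{prop:triple} and
Theorem~\ref{thm:onesided} settle $b=3$ and $a\leq6$.

Let $a>6$, let $f$ be the density of $W$, and put $d_j=f^{(j)}/f$. Then
\[
 d_1=\frac{a-1}{x}-1,\qquad
 d_3=\frac{(a-1)(a-2)(a-3)}{x^3}-\frac{3(a-1)(a-2)}{x^2}+\frac{3(a-1)}{x}-1 .
\]
Both are square-integrable, and $f$ is $C^3$ on $\R$. By
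Theorem~\ref{thm:onesided}, they lie in $\cN_2$, and they span it when
$a\leq10$. Put $\Gamma_{jk}=\langle d_j,d_k\rangle$. Integration by parts,
whose boundary terms vanish because $a>6$, gives
$\langle\iota,d_1\rangle=-1$, $\langle\iota,d_3\rangle=0$ and
$\Gamma_{j3}=-\E d_j'''(W)$. The projection of $\iota$ on the span of $d_1$ and
$d_3$ has squared norm
\begin{equation}\label{eq:schur}
 \bigl(I-\Gamma_{13}^2/\Gamma_{33}\bigr)^{-1}.
\end{equation}
From $\E W^{-k}=1/\{(a-1)\cdots(a-k)\}$ we obtain
\[
 \Gamma_{13}=\frac{6}{(a-2)(a-3)(a-4)},
 \qquad
 \Gamma_{33}=\Gamma_{13}\,\frac{a^2+13a+6}{(a-5)(a-6)} .
\]
Since $\Gamma_{13}\neq0$, \eqref{eq:schur} exceeds $1/I$ for every $a>6$.
Substitution gives the stated formula.
\end{proof}

The lower bound \eqref{eq:schur} on $V_2(\infty)$ also applies when $\log W$ is
centered normal with variance $\varsigma^2$. The density is then smooth on
$\R$, and $d_1,d_3$ are square-integrable solutions of \eqref{eq:null2}. From
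$d_1(x)=-(1+\varsigma^{-2}\log x)/x$ we get
\[
 \Gamma_{13}=\E\bigl[W^{-4}\{\varsigma^{-2}(11-6\log W)-6\}\bigr]
 =(18+11\varsigma^{-2})e^{8\varsigma^2}>0 .
\]
Duplicates therefore miss the Fisher limit for every lognormal law. Triplicates
reach it, because the characteristic function of a one-sided law cannot vanish
on an interval, by Schwarz reflection.

\subsection{Bounded errors}

\begin{proposition}[Exact criterion on an interval]\label{prop:bounded}
Let $W$ have a density $f$ supported on $[0,1]$ and bounded away from zero
there, so that $I=\infty$. Then $V_2(\infty)=0$ if and only if there is no
$z_0\in\mathbb C$ with $L(z_0)=L(-z_0)=0$.
\end{proposition}

\begin{proof}
If there is no such $z_0$, then (Z) and (E$_1$) hold, and $\cN_2=\{0\}$.
Otherwise, for $x\geq0$ put
\[
 H(x)=\int_0^x\cosh\{z_0(x-y)\}f(y)\,dy .
\]
For $x\geq1$ this equals $\{e^{z_0x}L(z_0)+e^{-z_0x}L(-z_0)\}/2=0$. Hence
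$g=H/f$ is a bounded complex function on $[0,1]$ with transform
$G(z)=zL(z)/(z^2-z_0^2)$. It is centered and satisfies \eqref{eq:laplace}, so
$\re g$ and $\im g$ lie in $\cN_2$. Since $\E\{Wg(W)\}=-G'(0)=z_0^{-2}\neq0$,
one of them is not orthogonal to $\iota$.
\end{proof}

The limit $V_2(\infty)$ is discontinuous in the error law. By
Corollary~\ref{cor:classes}, it is zero for the density $1+\beta(1-2x)$ on
$[0,1]$ whenever $0<\beta\leq1$. At $\beta=0$ it equals $\sigma^2$.

\subsection{Exponential errors}

\begin{proposition}[Closed-form width curve]\label{prop:exp}
If $W$ is standard exponential, then for all $b\geq2$ and $\tau>0$,
\[
 V_b(\tau)=\frac{1+\tau/\kappa}{1+\tau},
 \qquad
 \kappa=\tfrac12+\bigl\{\tfrac14+b(b-1)(1+\tau)\bigr\}^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $c=b-1$. The minimum of a block is exponential with rate $b$ and is
independent of $R$. The $c$ positive excesses over the minimum are independent
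standard exponentials. With $Tg(x)=\int_0^\infty be^{-by}g(x+y)\,dy$, it
follows that $\|A_bg\|^2=c\Var Tg(W)$. Taking the adjoint of $T$ in $L^2(F)$
gives
\[
 S_bg(x)=c\int_0^xe^{-c(x-y)}\{Tg(y)-\E Tg(W)\}\,dy .
\]
Here $\iota(x)=x-1$. Let $e_\beta(x)=e^{-\beta x}-1/(1+\beta)$. For $\beta>c$,
direct integration yields
\[
 S_b\iota=\iota+\frac bc\,e_c,
 \qquad
 S_be_\beta=\frac{bc}{(\beta+b)(\beta-c)}
 \Bigl\{\frac{b\beta}{c(1+\beta)}\,e_c-e_\beta\Bigr\}.
\]
For $\beta=\kappa-1$ we have $(\beta+b)(\beta-c)=bc\tau$, and therefore
\[
 (\mathrm{Id}+\tau S_b)
 \Bigl\{\iota-\frac{\tau(1+\beta)}{\beta}\,e_\beta\Bigr\}=(1+\tau)\iota .
\]
Since $\langle\iota,e_\beta\rangle=-\beta/(1+\beta)^2$, the claim follows from
\eqref{eq:V}.
\end{proof}

Table~\ref{tab:exp} evaluates this formula. Duplicates improve on the constant
$\sigma^2\gtwo=1/2$ of the known-moment quadratic score as soon as
$\tau>(3+\sqrt5)/2$, and $V_2(\tau)\sim(2\tau)^{-1/2}$ as $\tau\to\infty$.

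\begin{table}[ht]
\centering
\caption{Width constants for standard exponential errors, evaluated from the
formulas above. Half-widths are proportional to their square roots. The
constant without a reference is $1$.}
\label{tab:exp}
\small
\begin{tabular}{rcccc}
\toprule
$\tau=N/n$ & Quadratic bound \eqref{eq:quadratic} & Duplicates & Triplicates
 & $b\to\infty$\\
\midrule
1   & 0.778 & 0.695 & 0.625 & 0.500\\
10  & 0.556 & 0.265 & 0.196 & 0.091\\
100 & 0.506 & 0.077 & 0.049 & 0.010\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The reference and the stream supply different information. The stream shows the
approximate shape of the law, including the sign of its skewness, and this is
enough to select a score. Only the centering of that score needs the precision
of a large reference. Duplicates can center the scores in the closed range of
$A_2^*$. Under the conditions of Theorem~\ref{thm:onesided} with $a\leq6$, that
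range is all of $\cL^\perp$.

These results also strengthen the calibrated width law of
\citet[Proposition~4]{zab2026a} in its own setting of a constant-location
record. Any moment bound of order above two replaces the eighth-moment bound,
and its size does not affect the first-order width. By
Proposition~\ref{prop:long}, the limiting constant is $1/I$ in place of
$\sigma^2\gtwo$, and the excess over it is of order $n/N$ in place of
$(n/N)^{1/2}$. Three laws simulated in that paper have $V_2(\infty)=0$ by
Corollary~\ref{cor:classes}: Gamma(2), Pareto(5), and the zero-inflated
lognormal law with nonzero probability $0.25$. The last is the law for which
moment calibration was uninformative even with $10^6$ readings.

\section{Limitations}

Coverage holds in finite samples, but optimality is a first-order statement as
$\alpha\to0$. We do not determine the best width at a fixed level. The
constants $V_b(\infty)$ are iterated limits, with $n\to\infty$ taken before
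$\tau\to\infty$. Convergence is pointwise in the error law, and the example
after Proposition~\ref{prop:bounded} shows that the second limit is not
uniform. Beyond the threshold, the loss from duplicates can be small. At gamma
shape $10$, $V_2(\infty)$ is about $8.10$, against $1/I=8$.

The sequence \eqref{eq:cs} establishes attainability and has not been tuned or
simulated. Finitely many components give a finite-dimensional nuisance
minimization and retain coverage, but their practical performance is untested.
We also require independent errors with one common law. The known-moment
e-process of \citet{zab2026a} and the methods of \citet{rmt2026} allow
martingale dependence.

The lower bound concerns arbitrary block locations. If they are instead drawn
from one fixed law, the pairs carry information beyond their differences
\citep{kotlarski1967}, and Theorem~\ref{thm:lower} does not apply.

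\section{Extensions}

Two cases remain open. For smooth laws supported on the whole line, a
square-integrable $f'''/f$ with $\Gamma_{13}\neq0$ rules out the Fisher limit,
but we have no general description of $\cN_2$. For symmetric laws, we do not
know the optimal width when $N$ is of order $n^2/\ell$. At that scale the
duplicates respond quadratically to odd perturbations, so the linear operator
$S_2$ no longer describes the problem.

\section{Conclusion}

A reference can calibrate a confidence sequence even if its location changes
after every second reading. The optimal width constant is $V_b(\tau)$, and a
quadratic-envelope e-process attains it with finite-sample coverage. For
one-sided errors satisfying (Z), duplicates reach the Fisher limit when the
distribution function vanishes at its endpoint to order at most six. The gamma
family shows that no larger order suffices.

\appendix
\section{Measurability of the profiled e-process}

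The moment bound makes $\cP$ tight and makes $x^2$ uniformly integrable over
it. The mean is then weakly continuous on $\cP$, and the $p$th absolute moment
is lower semicontinuous. Hence $\cP$ is a compact metrizable space. Each
$M_n^\nu$ is jointly continuous in the data, $m$ and $Q$, so the nonnegative
mixture is lower semicontinuous. Its infimum over the compact set $\cP$ is
lower semicontinuous in the data and $m$. The sets $C_n$ therefore have Borel
graphs, and the event in Theorem~\ref{thm:valid} is measurable. The same
argument covers the closed constraint in Proposition~\ref{prop:symmetric}(b).
The event in Theorem~\ref{thm:upper} is the complement of a projection of a
Borel set, so it is measurable in the completed probability space.

\end{document}
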